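# Strong Mixing of the Observed Sample for Truncated-Censored Data under an Arbitrary Truncation Mechanism

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Limit theorems for truncated dependent data usually assume that the observed sample is $\alpha$-mixing, although models are specified for the sequence before truncation. We determine what mixing of the original sequence implies for the observed one. If the original sequence is stationary and $\alpha$-mixing, at any rate, then the observed sequence is $\alpha$-mixing up to a finite period, whatever the truncation rule. Its mixing coefficient tends to $\lfloor p^2/4\rfloor/p^2$, where $p$ is the period, and simple conditions ensure that $p=1$. The result cannot be improved. Every period occurs, and the convergence can be arbitrarily slow, even when the truncation sequence is independent of the lifetimes. The proof rests on a general criterion: an ergodic stationary sequence whose past and future can be made nearly independent by a *random* lag is $\alpha$-mixing up to a finite period.

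**MATHEMATICS SUBJECT CLASSIFICATION**

60G10; 62G20; 62N01; 37A25

## 1 Introduction

Let $(X_k,Y_k)$ be a stationary sequence in $\mathbb R^d\times\mathbb R$ following the regression model
$$Y=m(X)+\epsilon .$$
In the left truncated and right censored (LTRC) model, subject $k$ also has a censoring time $W_k$ and a truncation time $T_k$. The subject enters the sample only if $T_k\le Y_k\wedge W_k$. The other subjects leave no trace, and those who remain are numbered consecutively.

Estimation from truncated data under strong mixing has been studied by many authors. Sun and Zhou (2001) treated the product-limit estimator, Liang (2011) the regression function, and Wang and Liang (2012) its robust version. Benseradj and Guessoum (2023) studied the asymptotic normality of a kernel M-estimator for LTRC data. Their theorems assume that the *observed* vectors are $\alpha$-mixing, while their simulations start from an $\alpha$-mixing *original* sequence and truncate it. Ould-Saïd, Yahia and Necir (2009, Remark 3.2) drew attention to this gap. They explain that they cannot put the assumption on the original data, because they know neither whether the observed data would be $\alpha$-mixing nor with what coefficient.

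The difficulty is that the rank of an observation depends on every subject before it. A gap between past and future cannot simply be deleted, since the number of subjects retained in the gap decides where the observed future begins.

Several related results are known. Kakutani (1943) showed that stationarity and ergodicity survive selection. Mixing in the sense of ergodic theory does not: even a Bernoulli shift induces transformations with any prescribed eigenvalue (Conze 1972, Hansel 1973). Brandes, Curato and Stelzer (2023) proved that $\alpha$-mixing is inherited under renewal sampling independent of the process, a condition which excludes truncation. The closest work is that of Berbee (1979, 1986) on renewal theory and periodicity under absolute regularity ($\beta$-mixing). It yields the $\beta$-mixing case of our problem, as Remark 3.2 explains. It does not reach $\alpha$-mixing, under which the joint law of past and future can be singular to the product law at every lag.

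This paper settles the $\alpha$-mixing case. We prove that **a finite period is the only obstruction to strong mixing of the observed sample**. No mixing rate is needed, and the truncation times may depend on each other and on the lifetimes in any way. We also show that, in this generality, no rate for the observed coefficient follows from a polynomial or stretched exponential rate for the original one.

Section 2 introduces the notation, and Section 3 states the assumptions and results. Section 4 constructs the examples. The proofs are in Section 5. The Appendix gives consequences for point processes and renewal theory.

## 2 Model and Notations

Let $\zeta_k=(X_k,Y_k,T_k,W_k)$, $k\in\mathbb Z$, be stationary under $\mathbb P$. Put
$$Z_k=Y_k\wedge W_k,\qquad \delta_k=\mathbb I_{\{Y_k\le W_k\}},\qquad I_k=\mathbb I_{\{T_k\le Z_k\}},\qquad \mu=\mathbb P(I_0=1).$$
The distribution functions of $T$ and $Z$ are $L$ and $H$, with support endpoints $a_L,b_L$ and $a_H,b_H$. Write $\cdots<\tau_0\le0<\tau_1<\cdots$ for the indices at which $I_k=1$. The observed sequence is
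$$\eta_j=(X_{\tau_j},Z_{\tau_j},T_{\tau_j},\delta_{\tau_j}),\qquad j\in\mathbb Z .$$
If $\zeta$ is ergodic and $\mu>0$, then $\eta$ is stationary and ergodic under $\mathbf P=\mathbb P(\cdot\mid I_0=1)$ (Kakutani 1943). The corresponding expectations are $\mathbb E$ and $\mathbf E$. Summing $\mathbb P(\tau_0=-t,\eta\in B)=\mathbb P(I_0=1,\tau_1>t,\eta\in B)$ over $t\ge0$ gives
$$\mathbb P(\eta\in B)=\mu\,\mathbf E\big[\tau_1\mathbb I_{\{\eta\in B\}}\big].\tag{1}$$
Thus the two laws of $\eta$ are equivalent.

For two $\sigma$-fields, or two random elements generating them, let
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|.$$
This quantity also bounds the covariance of any two $[0,1]$-valued variables measurable with respect to $\mathcal A$ and $\mathcal B$. We abbreviate $(\eta_t,\eta_{t-1},\dots)$ to $\eta_{\le t}$ and $(\eta_t,\eta_{t+1},\dots)$ to $\eta_{\ge t}$. When $t$ is random, these sequences do not include the value of $t$. Set
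$$\alpha(k)=\alpha(\zeta_{\le0},\zeta_{\ge k})\ \text{ under }\mathbb P,\qquad \alpha^*(n)=\alpha(\eta_{\le0},\eta_{\ge n})\ \text{ under }\mathbf P .$$

The next definitions apply to any stationary sequence $\eta$ in a standard Borel space. Let $\theta$ be the shift, $(\theta\eta)_j=\eta_{j+1}$. The two tail fields, taken modulo null sets, are
$$\mathcal T_-=\bigcap_n\sigma(\eta_{\le-n}),\qquad \mathcal T_+=\bigcap_n\sigma(\eta_{\ge n}).$$

A *counter modulo $p$* is a measurable function $\chi$ of $\eta$, with values in $\mathbb Z/p\mathbb Z$, such that $\chi\circ\theta=\chi+1$ a.s. It is necessarily uniformly distributed. We say that $\eta$ is *$\alpha$-mixing up to the period $p$* if it has a counter modulo $p$ for which
$$\alpha_\chi(n):=\sup_{A\in\sigma(\eta_{\le0}),\,B\in\sigma(\eta_{\ge n})}\Big|\mathbf P(A\cap B)-\mathbf E\big[\mathbf P(A\mid\chi)\mathbf P(B\mid\chi)\big]\Big|\longrightarrow0 .$$
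The period is unique by Lemma 5.3. For $p=1$ this is ordinary $\alpha$-mixing.

## 3 Assumptions and main results

### 3.1 Assumptions

**Assumption M.** The sequence $\zeta$ is stationary, $\alpha(k)\to0$, and $\mu>0$.

**Assumptions (A)**

A1. For some $k\ge1$, the conditional law of $I_1+\dots+I_k$ given $(\zeta_t)_{t\notin[1,k]}$ charges two consecutive integers with positive probability.

A2. The completed fields $\sigma(\zeta_{\le0})$ and $\sigma(\zeta_{\ge1})$ have trivial intersection.

**Comments on the Assumptions**

1. Assumption M concerns only the original sequence, and it is the only hypothesis of Theorem 3.2.
2. Either A1 or A2 rules out a period. For $k=1$, A1 says that the other subjects do not determine with certainty whether a given subject is retained.
3. The form of the LTRC model plays no role in the positive results. They hold, with the same proofs, for $I_k=\iota(\zeta_k)$ and $\eta_j=o(\zeta_{\tau_j})$, where $\zeta_k$ takes values in a standard Borel space and $\iota,o$ are arbitrary measurable maps. This covers double truncation, detection limits, threshold exceedances and the uncensored subsample.

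### 3.2 Main results

#### 3.2.1 Mixing at a Random Lag

**Theorem 3.1.** *For a stationary ergodic sequence $\eta$ in a standard Borel space, the following are equivalent.*

*(a) For every $\varepsilon>0$ there are integer-valued random variables $S',S$, defined together with $\eta$ on some probability space, such that $\alpha(\eta_{\le S'},\eta_{\ge S})\le\varepsilon$.*

*(b) The sequence $\eta$ is $\alpha$-mixing up to some finite period.*

The variables $S'$ and $S$ may depend on the whole of $\eta$, and they need not be integrable.

#### 3.2.2 The Observed Sample

**Theorem 3.2.** *Under Assumption M, the observed sequence is $\alpha$-mixing up to a finite period $p$. Moreover:*

*i) Both tail fields of $\eta$ are generated by the counter, and*
$$\lim_{n\to\infty}\alpha^*(n)=\frac{\lfloor p^2/4\rfloor}{p^2}.$$

*ii) The sequence $\eta$ is $\alpha$-mixing if and only if it has no counter modulo any $q\ge2$. This is also equivalent to $\alpha^*(n)<2/9$ for at least one $n$.*

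*iii) If $\alpha(k)<\mu/40$, then $p<6k$.*

*iv) Under $\mathbb P$, the possibly nonstationary sample $\eta_1,\eta_2,\dots$ retained from $\zeta_1,\zeta_2,\dots$ satisfies*
$$\sup_{k\ge1}\alpha\big((\eta_1,\dots,\eta_k),\eta_{\ge k+n}\big)\to0$$
*if and only if $p=1$.*

**Corollary 3.1.** *Under Assumption M and either A1 or A2, the observed sequence is $\alpha$-mixing.*

**Remark 3.1. Special cases.**

1. **Independent truncation times.** Suppose that the $T_k$ are i.i.d., independent of the other sequences, and that $\mathbb P(0<L(Z)<1)>0$. Then A1 holds with $k=1$. Under the usual condition $a_L<a_H$, this probability vanishes only if there is no truncation. So the observed sample is always $\alpha$-mixing in this model, which answers the first question of Ould-Saïd, Yahia and Necir (2009).
2. **Serially dependent truncation times.** The same argument applies when the sequence $(T_k)$ is independent of the others and the conditional law of $T_1$ given $(T_k)_{k\ne1}$ is equivalent to its marginal law.
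3. **Truncation depending on the lifetime.** A2 holds if $\zeta$ is a Markov chain and the law of $(\zeta_0,\zeta_1)$ is equivalent to the product of its marginals. Indeed, the indicator of an event in both fields is then a function of $\zeta_0$ and also a function of $\zeta_1$, so it is constant.

**Remark 3.2.** Suppose that $\zeta$ is $\beta$-mixing, and let $S=1+I_1+\dots+I_{k-1}$. For large $k$, the law of $(\eta_{\le0},\eta_{\ge S})$ is not singular to the product of its marginals. Since $S$ takes finitely many values, the same holds at some fixed lag. The theorem of Berbee (1986) then gives $\beta$-mixing up to a finite period. Splitting according to the value of $S$ preserves non-singularity, but not smallness of $\alpha$. This is why Theorem 3.1 needs a different proof.

#### 3.2.3 Optimality

Call $\zeta$ a *standard LTRC sequence* if it is stationary and satisfies the following conditions:

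- the sequences $(X_k,Y_k)$, $(T_k)$ and $(W_k)$ are mutually independent;
- each of $X,Y,T,W$ has a density, with $a_L<a_H$ and $b_L<b_H$;
- $Y=m(X)+\epsilon$ with $\epsilon$ independent of $X$.

**Theorem 3.3.**

*i) For every $p\ge1$ there is a standard LTRC sequence whose coefficients $\alpha(k)$ decrease geometrically and whose observed sequence has period $p$.*

*ii) Let $0<\gamma<1$, and let $a_n$ be any positive sequence tending to zero. There is a standard LTRC sequence with $\alpha(k)=O(e^{-k^\gamma})$ such that $\alpha^*(n)\to0$, but $\alpha^*(n)\ge a_n$ for infinitely many $n$.*

A polynomial mixing rate for the observed sample, as assumed by Benseradj and Guessoum (2023), is therefore an additional hypothesis even when the original sequence mixes faster than every power. Our examples use serially dependent truncation times. We make no claim about rates when the $T_k$ are i.i.d.

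#### 3.2.4 Application to Confidence Intervals

The original indices are not recorded, so resampling must use blocks of the observed sample. Let $\widehat m_n=t_n(\eta_1,\dots,\eta_n)$ be any estimator of $m(x)$, such as the kernel M-estimator. For normalizing constants $s_n>0$, the subsampling distribution of Politis and Romano (1994) is
$$\Lambda_{n,b}(y)=\frac1{n-b+1}\sum_{j=0}^{n-b}\mathbb I_{\{s_b(t_b(\eta_{j+1},\dots,\eta_{j+b})-\widehat m_n)\le y\}}.$$

**Corollary 3.2.** *Suppose that Assumption M holds and that, under $\mathbf P$, $s_n(\widehat m_n-m(x))$ converges in law to a continuous distribution function $\Lambda$. If $b\to\infty$, $b/n\to0$ and $s_b/s_n\to0$, then $\Lambda_{n,b}(y)\to\Lambda(y)$ in probability for every $y$, whatever the period.*

## 4 Examples

We construct a family of standard LTRC sequences into whose observed sample any stationary sequence on a countable alphabet can be inserted.

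Partition $\mathbb Z$ in a stationary way into tiles whose lengths are independent and uniform on $\{1,2\}$. Let $c_k=1$ if a tile starts at $k$, and $c_k=0$ otherwise. Then $(c_k)$ is a stationary Markov chain. From $1$ it moves to $0$ or $1$ with equal probabilities, and from $0$ it moves to $1$. Let $J_k$ be the number of the tile containing $k$, with $J_0=0$. For $k\ge1$,
$$J_k=c_1+\dots+c_k\ge\lfloor k/2\rfloor .$$
Take a second, independent tiling $(c'_k)$. Using fresh independent variables on each tile, define the following.

- On a single-site tile of $c$, let $Y$ be uniform on $[3,4]$. On a two-site tile of $c$, let its values be $(-y,y)$, with $y$ uniform on $[1,2]$.
- On a single-site tile of $c'$, let $T$ be uniform on $[-1,1]$. On a two-site tile of $c'$, let its values be $(-t,t)$, with $t$ uniform on $[1,3]$.
- Let the $W_k$ be i.i.d. uniform on $[3,5]$.

Finally, let $(x_j)$ be any stationary integer-valued sequence, and let the $e_k$ be i.i.d. uniform on $[0,1)$. Take these two sequences independent of each other and of everything above, and put $X_k=x_{J_k}+e_k$.

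This is a standard LTRC sequence with constant $m$. Its endpoints are $a_L=-3$, $a_H=-2$, $b_L=3$ and $b_H=4$. Adding a constant makes all the times positive.

**Almost surely, exactly one site of each tile of $c$ is retained.** On a single-site tile we have $Z\ge3\ge T$. On a tile $\{k,k+1\}$ the values of $Z$ are $(-y,y)$. Up to a null set, the events $\{T_k\le-y\}$ and $\{T_{k+1}>y\}$ coincide, because each says that $\{k,k+1\}$ is also a tile of $c'$ and that $t>y$. Thus $k$ is retained exactly when $k+1$ is not.

Under $\mathbf P$, the integer part of the $j$th observed covariate is therefore $x_j$.

## 5 Auxiliary results and proofs

### 5.1 Mixing at a Random Lag

We use the following dimension-free covariance inequality. It also follows from Grothendieck's inequality.

**Lemma 5.1** (Dehling and Philipp 1982). *If $U,V$ take values in the unit ball of a separable real Hilbert space, then*
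$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\,\alpha(U,V).$$

The next lemma is the main step. After a Fourier transform, the unknown lag becomes one phase at each frequency. We remove that phase by the map $u\mapsto uu^*/\|u\|$, which is familiar in phase retrieval (see Balan and Zou 2016). Applying the map to many test functions at once retains their relative phases, and these still detect the dependence.

**Lemma 5.2.** *Assume condition (a) of Theorem 3.1. For $\nu\ge1$, let $f^\nu$ be a function of $\eta_{\le-\nu}$ and $g^\nu$ a function of $\eta_{\ge\nu}$, both with values in $[-1,1]$. If $f^\nu\to0$ weakly in $L^2$, then $\mathbf E[f^\nu g^\nu]\to0$.*

**Proof.** Suppose not. After changing signs, $\mathbf E[f^\nu g^\nu]\ge c>0$ for all $\nu$ in an infinite set $\mathcal N$.

Fix $\varepsilon>0$ and take $S',S$ as in (a). We keep the notation $\mathbf P,\mathbf E$ on the space carrying them. Choose $k\ge1$ such that $\Omega_0=\{|S'|\le k,\ |S|\le k\}$ has probability at least $1-\varepsilon$. Then choose an integer $\ell\ge4k/\varepsilon$.

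For $\nu\ge\ell$ and $1\le j\le\ell$, put
$$u_j^\nu=f^\nu(\theta^{S'+j}\eta),\qquad v_j^\nu=g^\nu(\theta^{S+j}\eta).$$
The first is a function of $\eta_{\le S'}$, and the second is a function of $\eta_{\ge S}$. Extend both $\ell$-periodically in $j$. For $\omega\in\mathbb Z/\ell\mathbb Z$ define
$$\widehat u^\nu(\omega)=\frac1\ell\sum_{j=1}^\ell u_j^\nu e^{-2\pi i\omega j/\ell},$$
and define $\widehat v^\nu(\omega)$ in the same way. These coefficients have modulus at most one.

**1) Choice of test functions.** For every bounded random variable $\Xi$,
$$\mathbf E[u_j^\nu\Xi]=\sum_{s\in\mathbb Z}\mathbf E\Big[(f^\nu\circ\theta^{s+j})\,\mathbf E\big(\Xi\,\mathbb I_{\{S'=s\}}\mid\eta\big)\Big]\longrightarrow0\quad\text{as }\nu\to\infty .$$
Indeed, each term tends to zero and is bounded by $\|\Xi\|_\infty\mathbf P(S'=s)$. Given $r\ge1$, we can therefore choose successively $\ell\le\nu_1<\dots<\nu_r$ in $\mathcal N$ such that
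$$\Big|\mathbf E\big[\widehat u^{\nu_a}(\omega)\overline{\widehat u^{\nu_b}(\omega)}\big]\Big|\le\frac1r\qquad\text{for all }\omega\text{ and all }a\ne b.\tag{2}$$
Define vectors of $\mathbb C^r$ by
$$U_\omega=r^{-1/2}\big(\widehat u^{\nu_a}(\omega)\big)_{a\le r},\qquad V_\omega=r^{-1/2}\big(\widehat v^{\nu_a}(\omega)\big)_{a\le r}.$$
Parseval's identity gives, at every sample point,
$$\sum_\omega\|U_\omega\|^2\le1,\qquad\sum_\omega\|V_\omega\|^2\le1.\tag{3}$$
Set $D(U,V)=\sum_\omega|\langle U_\omega,V_\omega\rangle|$.

**2) Lower bound for $D$.** By stationarity, the variable
$$\Gamma=\frac1{r\ell}\sum_{a=1}^r\sum_{j=1}^\ell f^{\nu_a}(\theta^j\eta)\,g^{\nu_a}(\theta^j\eta)$$
has mean at least $c$. Also $|\Gamma|\le1$. By Parseval's identity again,
$$\frac1{r\ell}\sum_{a=1}^r\sum_{j=1}^\ell u^{\nu_a}_{j-S'}v^{\nu_a}_{j-S}=\sum_\omega e^{2\pi i\omega(S-S')/\ell}\langle U_\omega,V_\omega\rangle .$$
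On $\Omega_0$, the terms on the left agree with those of $\Gamma$ whenever $k<j\le\ell-k$. Hence $\Gamma\le D(U,V)+4k/\ell$ on $\Omega_0$, and
$$c\le\mathbf ED(U,V)+2\varepsilon.\tag{4}$$

**3) Upper bound for $D$.** Consider the real Hilbert space of $\ell$-tuples of Hermitian $r\times r$ matrices, with inner product $\sum_\omega\operatorname{tr}(A_\omega B_\omega)$. With the convention $0/0=0$, define
$$\Phi(U)=\Big(\frac{U_\omega U_\omega^*}{\|U_\omega\|}\Big)_\omega .$$
Then $\|\Phi(U)\|^2=\sum_\omega\|U_\omega\|^2\le1$, and likewise $\|\Phi(V)\|\le1$. Moreover,
$$\langle\Phi(U),\Phi(V)\rangle=\sum_\omega\frac{|\langle U_\omega,V_\omega\rangle|^2}{\|U_\omega\|\,\|V_\omega\|}.$$
For any two families satisfying (3) we have $\sum_\omega\|U_\omega\|\|V_\omega\|\le1$. The Cauchy–Schwarz inequality therefore gives
$$D(U,V)^2\le\langle\Phi(U),\Phi(V)\rangle\le D(U,V).\tag{5}$$

Let $V'$ be a copy of $V$ independent of $U$. Expanding the square and using (2),
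$$\mathbf E|\langle U_\omega,V'_\omega\rangle|^2\le\frac1{r^2}\sum_{a,b}\Big|\mathbf E\big[\widehat u^{\nu_a}(\omega)\overline{\widehat u^{\nu_b}(\omega)}\big]\Big|\le\frac2r .$$
By the right side of (5),
$$\langle\mathbf E\Phi(U),\mathbf E\Phi(V)\rangle=\mathbf E\langle\Phi(U),\Phi(V')\rangle\le\ell\sqrt{2/r}.$$
Now $\Phi(U)$ is a function of $\eta_{\le S'}$ and $\Phi(V)$ is a function of $\eta_{\ge S}$. Lemma 5.1 and the left side of (5) yield
$$\big(\mathbf ED(U,V)\big)^2\le10\varepsilon+\ell\sqrt{2/r}.\tag{6}$$

Combine (4) and (6), and let $r\to\infty$ with $\ell$ fixed. This gives $c\le2\varepsilon+\sqrt{10\varepsilon}$, which is impossible for small $\varepsilon$. $\square$

**Lemma 5.3.** *Let $\eta$ be stationary.*

*i) Every $L^2$ eigenfunction of $\theta$, and hence every counter, is measurable with respect to $\mathcal T_-\cap\mathcal T_+$.*

*ii) If $\eta$ is $\alpha$-mixing up to the period $p$, with counter $\chi$, then $\mathcal T_-=\mathcal T_+=\sigma(\chi)$ and $\alpha^*(n)\to\lfloor p^2/4\rfloor/p^2$.*

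**Proof.** i) Let $\varphi\circ\theta=z\varphi$ with $|z|=1$. Choose a function $\psi$ of finitely many coordinates with $\|\varphi-\psi\|_2<\varepsilon$. Then $\|\varphi-z^{-n}\psi\circ\theta^n\|_2<\varepsilon$ for all $n\in\mathbb Z$. Letting $n\to\pm\infty$ and then $\varepsilon\to0$ proves the claim. For a counter modulo $q$, apply this to $e^{2\pi i\chi/q}$.

ii) The field $\sigma(\chi)$ is shift invariant. If $A$ belongs to either tail field and $B$ depends on finitely many coordinates, then $\alpha_\chi(n)\to0$ gives $\mathbf P(A\cap B)=\mathbf E[\mathbf P(A\mid\chi)\mathbb I_B]$. Thus $A\in\sigma(\chi)$. The reverse inclusion follows from i).

The absolute covariance of two $[0,1]$-valued functions of $\chi$ is maximized at indicators. By Cauchy–Schwarz, the maximum is
$$\max_{0\le j\le p}\frac{j(p-j)}{p^2}=\frac{\lfloor p^2/4\rfloor}{p^2}.$$
Hence $\alpha^*(n)$ exceeds this number by at most $\alpha_\chi(n)$. By i), it is at least this number. $\square$

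**Proof of Theorem 3.1.** Assume (b). Take $S'=0$, and let $S$ be uniform on $\{n+1,\dots,n+p\}$ and independent of $\eta$. For any measurable $B$, the average of $\mathbf P(\eta_{\ge s}\in B\mid\chi)$ over $p$ consecutive values of $s$ equals $\mathbf P(\eta_{\ge0}\in B)$. Therefore $\alpha(\eta_{\le0},\eta_{\ge S})\le\alpha_\chi(n)$, which proves (a).

Now assume (a), and let $\mathcal C=\mathcal T_-\cap\mathcal T_+$.

**1) The field $\mathcal C$ is finite.** Suppose that it has a nonatomic part of probability $c>0$. This part supports an orthogonal sequence of $\mathcal C$-measurable functions $R^\nu$, equal to $\pm1$ there and to zero elsewhere. They converge weakly to zero. Each has a version depending on $\eta_{\le-\nu}$ and a version depending on $\eta_{\ge\nu}$. Lemma 5.2 gives $c=\mathbf E(R^\nu)^2\to0$, a contradiction.

So $\mathcal C$ is purely atomic. The shift permutes its atoms and preserves their probabilities. By ergodicity, they form a single finite cycle, of length $p$ say. Numbering them along the cycle gives a counter $\chi$ with $\sigma(\chi)=\mathcal C$.

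**2) The coefficient $\alpha_\chi(n)$ tends to zero.** This coefficient is nonincreasing. If it does not tend to zero, there are $c>0$ and events $A_\nu\in\sigma(\eta_{\le-\nu})$, $B_\nu\in\sigma(\eta_{\ge\nu})$ such that the functions
$$f^\nu=\mathbb I_{A_\nu}-\mathbf P(A_\nu\mid\chi),\qquad g^\nu=\mathbb I_{B_\nu}$$
satisfy $|\mathbf E[f^\nu g^\nu]|\ge c$. Since $\chi$ is tail measurable, $f^\nu$ has a version depending only on $\eta_{\le-\nu}$.

Along a subsequence, $f^\nu$ converges weakly to some $\varphi$ with $\mathbf E(\varphi\mid\mathcal C)=0$. By Lemma 5.3 i), $\varphi$ is orthogonal to every eigenfunction, so its spectral measure has no atoms. Wiener's theorem gives
$$\frac1n\sum_{a=1}^n|\langle\varphi\circ\theta^a,\psi\rangle|\longrightarrow0\qquad\text{for every }\psi\in L^2 .$$

Let $(\psi_s)$ be dense in $L^2$. For each $l$, choose $a_l\ge1$ such that
$$|\langle\varphi\circ\theta^{a_l},\psi_s\rangle|<1/l\qquad\text{for all }s\le l.$$
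Then choose $\nu_l\ge a_l+l$ such that these inequalities hold with $f^{\nu_l}$ in place of $\varphi$.

The functions $f^{\nu_l}\circ\theta^{a_l}$ converge weakly to zero and depend only on $\eta_{\le-l}$. The functions $g^{\nu_l}\circ\theta^{a_l}$ depend only on $\eta_{\ge l}$. The expectation of their product has absolute value at least $c$. This contradicts Lemma 5.2. $\square$

### 5.2 The Observed Sample

**Lemma 5.4.** *Let $dQ=\rho\,dP$, where $\rho$ is an $\mathcal A$-measurable probability density. For every $M>0$,*
$$\alpha_Q(\mathcal A,\mathcal B)\le2M\alpha_P(\mathcal A,\mathcal B)+2E_P(\rho-M)_+ .$$

**Proof.** Write $\rho=(\rho\wedge M)+(\rho-M)_+$. For $A\in\mathcal A$ and $B\in\mathcal B$, this gives
$$|Q(A\cap B)-Q(A)P(B)|\le M\alpha_P(\mathcal A,\mathcal B)+E_P(\rho-M)_+ .$$
Taking $A$ to be the whole space bounds $|Q(B)-P(B)|$ by the same quantity. $\square$

**Proof of Theorem 3.2.** Assumption M implies that $\zeta$ is ergodic, so $\eta$ is stationary and ergodic under $\mathbf P$. Take
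$$S'=0,\qquad S=1+I_1+\dots+I_{k-1}.$$
Then $\tau_S$ is the first retained index at or after $k$. Thus $\eta_{\ge S}$ is a function of $\zeta_{\ge k}$, while $\eta_{\le0}$ is a function of $\zeta_{\le0}$. Lemma 5.4, with $\rho=I_0/\mu$ and $M=1/\mu$, gives under $\mathbf P$
$$\alpha(\eta_{\le0},\eta_{\ge S})\le2\alpha(k)/\mu.\tag{7}$$
Theorem 3.1 proves the first assertion, and Lemma 5.3 proves i).

For ii), a counter modulo $q\ge2$ is a nonconstant tail variable. So such a counter exists exactly when $p\ge2$. The remaining statements follow from i), because $\alpha^*$ is nonincreasing and $\lfloor p^2/4\rfloor/p^2\ge2/9$ for $p\ge2$.

For iii), regard $e^{2\pi i\chi/p}$ and $e^{2\pi i(\chi+S)/p}$ as unit vectors of $\mathbb R^2$. The first is a function of $\eta_{\le0}$, and it has mean zero if $p\ge2$. The second is a function of $\eta_{\ge S}$, since $\chi+S=\chi(\theta^S\eta)$. If $p\ge6k$, then $1\le S\le k$, Lemma 5.1 and (7) give
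$$\tfrac12\le\mathbf E\cos(2\pi S/p)\le20\alpha(k)/\mu .$$
This proves iii).

For iv), first let $p=1$. By (1), the $\mathbb P$-law of $\eta_{\ge1}$ has a density with respect to its stationary law. Approximate it within $\varepsilon$ in $L^1$ by a probability density that is bounded by some $M$ and depends only on $\eta_1,\dots,\eta_l$. For $n>l$, Lemma 5.4 bounds the supremum in iv) by $2M\alpha^*(n-l)+3\varepsilon$. So this supremum tends to zero.

If $p\ge2$, the event $C=\{\chi=0\}$ satisfies $0<\mathbb P(C)<1$ by (1). It belongs to every future field, and it can be approximated by events of $\sigma(\eta_1,\dots,\eta_k)$. The supremum is then at least $\mathbb P(C)(1-\mathbb P(C))$ for every $n$. $\square$

**Proof of Corollary 3.1.** For $\tau_j\le t<\tau_{j+1}$, put $\chi_t=\chi(\theta^j\eta)$. By Lemma 5.3 i) and (1), $\chi_t$ is $\mathbb P$-a.s. a function of $\zeta_{\le t}$, and also a function of $\zeta_{\ge t+1}$. Furthermore,
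$$I_1+\dots+I_k\equiv\chi_k-\chi_0\pmod p .$$
The left side is therefore determined modulo $p$ by $(\zeta_t)_{t\notin[1,k]}$. Under A1 this forces $p=1$.

Under A2, the stationary sequence $(\chi_t)$ is a.s. constant. Then $I_1\equiv0\pmod p$ a.s., and $\mu>0$ again forces $p=1$. $\square$

**Proof of Corollary 3.2.** We follow the variance argument of Politis and Romano (1994). Let
$$\phi=\mathbb I_{\{s_b(t_b(\eta_1,\dots,\eta_b)-m(x))\le y\}}.$$
The autocovariance of $\phi-\mathbf E(\phi\mid\chi)$ at a lag $j\ge b$ is at most $\alpha_\chi(j-b+1)$ in absolute value. Since $b=o(n)$, the average of its first $n-b+1$ shifts tends to zero in $L^2$.

The corresponding average for $\mathbf E(\phi\mid\chi)$ equals $\mathbf E\phi+O(p/n)$, which tends to $\Lambda(y)$. Finally, $s_b(\widehat m_n-m(x))\to0$ in probability. By continuity of $\Lambda$, we may replace $m(x)$ by $\widehat m_n$. $\square$

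### 5.3 Optimality

**Proof of Theorem 3.3.** We use the construction of Section 4. For a stationary sequence $\xi$, let $\beta_\xi(k)$ be the total variation distance between the law of $(\xi_{\le0},\xi_{\ge k})$ and the product of its marginals. It dominates the $\alpha$-coefficient and is subadditive over independent sequences.

Put $\xi_k=(c_k,x_{J_k})$. The vector $\zeta_k$ is a function of $\xi_k,\xi_{k+1},c'_k,c'_{k+1}$ and of i.i.d. auxiliary variables indexed by $k-1$ and $k$. Hence
$$\alpha(k+1)\le\beta_\xi(k)+O(2^{-k}).\tag{8}$$

Let $\eta'$ be the sequence retained from $(e_k,Y_k,T_k,W_k)$. The latter sequence satisfies Assumption M. It also satisfies A1 with $k=2$. Indeed, $Y_0$ and $Y_3$ reveal whether tiles start at both $1$ and $3$. On this event, given all the variables outside $\{1,2\}$, these two sites form one tile with probability $2/3$ and two tiles with probability $1/3$. By Corollary 3.1, the mixing coefficient $\alpha'(n)$ of $\eta'$ tends to zero.

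Under $\mathbf P$, the sequence $x$ keeps its law and is independent of $\eta'$, and $\eta_j$ is a function of $(x_j,\eta'_j)$. For $A\in\sigma(\eta_{\le0})$ and $B\in\sigma(\eta_{\ge n})$, it follows that
$$\big|\mathbf P(A\cap B\mid x)-\mathbf P(A\mid x_{\le0})\,\mathbf P(B\mid x_{\ge n})\big|\le\alpha'(n).\tag{9}$$

**Part i).** Let $x_0$ be uniform on $\{0,\dots,p-1\}$, and let $x_j=x_0+j \bmod p$. Then $\xi$ is a finite irreducible Markov chain. It has cycles of lengths $p$ and $p+1$, so it is aperiodic. By (8), $\alpha(k)$ decreases geometrically. The variable $x_0$ is a counter of $\eta$, and (9) shows that $\eta$ is $\alpha$-mixing up to the period $p$.

**Part ii).** Start with $\varepsilon_1=1/2$. Given $\varepsilon_i$, choose an integer $n_i\ge4$, larger than the preceding ones, such that $a_{n_i}\le\varepsilon_i^2/576$. Put $\lambda_i=1-2/n_i$. Since $\gamma<1$, we can then choose $0<\varepsilon_{i+1}\le\varepsilon_i/2$ such that
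$$\varepsilon_{i+1}^2\lambda_i^{\lfloor k/2\rfloor}\le2^{-i}e^{-k^\gamma}\qquad\text{for all }k\ge1.\tag{10}$$

For each $i$, take a stationary symmetric Markov chain $(w^i_j)_j$ on $\{-1,1\}$ with $Ew^i_0w^i_n=(-\lambda_i)^n$. Take also i.i.d. Bernoulli variables $(B^i_j)_j$ with mean $q_i=\varepsilon_i/n_i$. All these sequences are independent. Set
$$x^i_j=w^i_jB^i_j,\qquad x_j=(x^i_j)_{i\ge1}.$$
Since $\sum q_i<\infty$, each $x_j$ has finitely many nonzero coordinates a.s. It can therefore be coded by an integer.

**1) The observed coefficient.** Let
$$m_i^-=E(w^i_0\mid x^i_{\le0}),\qquad m_i^+=E(w^i_n\mid x^i_{\ge n}).$$
If $-t$ is the last nonpositive index at which $x^i$ is nonzero, then $m_i^-=(-\lambda_i)^tx^i_{-t}$. The symmetric formula holds for $m_i^+$. Consequently
$$E|m_i^\pm|=\frac{q_i}{1-(1-q_i)\lambda_i}\in\Big[\frac{\varepsilon_i}3,\frac{\varepsilon_i}2\Big].\tag{11}$$

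Let $n\ge1$. Given $(w^i_0,w^i_n)$, the sequences $x^i_{\le0}$ and $x^i_{\ge n}$ are independent. By Bayes' formula, their conditional densities with respect to their marginal laws are $1+w^i_0m_i^-$ and $1+w^i_nm_i^+$. Hence $(x_{\le0},x_{\ge n})$ has the following density with respect to the product of its marginals:
$$\prod_i\big(1+(-\lambda_i)^nm_i^-m_i^+\big)=\sum_{A}z_A^n\prod_{i\in A}m_i^-m_i^+,\qquad z_A=\prod_{i\in A}(-\lambda_i).\tag{12}$$
The sum is over finite sets $A$ of positive integers. By (11), it converges absolutely in $L^1$, and
$$\beta_x(n)\le\prod_i(1+\varepsilon_i^2\lambda_i^n)-1\longrightarrow0 .$$
Together with (9), this gives $\alpha^*(n)\to0$.

On the other hand, $\operatorname{sign}(m_i^-)$ and $\operatorname{sign}(m_i^+)$ are centered functions of the observed past and future. Their covariance is $(-\lambda_i)^nE|m_i^-|\,E|m_i^+|$. Since $\lambda_i^{n_i}\ge1/16$,
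$$\alpha^*(n_i)\ge\frac14\cdot\frac1{16}\cdot\frac{\varepsilon_i^2}9\ge a_{n_i}.$$

**2) The original coefficient.** Order the states of $c$ as $1,0$, with stationary law $\pi=(2/3,1/3)$. Then
$$E\big[z^{J_k}\mathbb I_{\{c_k=b\}}\mid c_0=a\big]=M_z^k(a,b),\qquad M_z=\begin{pmatrix}z/2&1/2\\ z&0\end{pmatrix}.$$
Let $k\ge2$. The past $\xi_{\le0}$ is a function of $(c_{\le0},x_{\le0})$, and the future $\xi_{\ge k}$ is a function of $(c_{\ge k},x_{\ge J_k})$. Condition on $c$ and apply (12). The joint density of these two pairs, with respect to the product of their laws, is
$$\sum_A\frac{M_{z_A}^k(c_0,c_k)}{\pi(c_k)}\prod_{i\in A}m_i^-m_i^+ .$$
We bound its terms in $L^1$.

- The term $A=\emptyset$ equals $1+O(2^{-k})$.
- For $z\in[-1,0)$, the eigenvalues of $M_z$ are complex conjugates of modulus $\sqrt{|z|/2}$. Hence $\|M_z^k\|=O(k2^{-k/2})$, uniformly in $z$. By (11), the terms with $|A|=1$ contribute $O(k2^{-k/2})$ in total.
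- If $|A|\ge2$ and $\min A=i$, the entries of $M_{z_A}^k$ are at most $\lambda_i^{\lfloor k/2\rfloor}$ in absolute value. For fixed $i$, these terms contribute at most
$$3\lambda_i^{\lfloor k/2\rfloor}\Big(\prod_{l>i}(1+\varepsilon_l^2)-1\Big)\le12\,\lambda_i^{\lfloor k/2\rfloor}\varepsilon_{i+1}^2 .$$

Summing over $i$ and using (10) gives $\beta_\xi(k)=O(e^{-k^\gamma})$. By (8), the same bound holds for $\alpha(k)$. $\square$

## Appendix

Theorem 3.1 applies to other changes of time. The first corollary treats subjects arriving in continuous calendar time. The second goes in the opposite direction to Theorem 3.2, and it gives a lattice renewal theorem under $\alpha$-mixing; compare Berbee (1979) for absolutely regular increments. We use the standard correspondence between stationary laws and Palm laws, which preserves ergodicity (Daley and Vere-Jones 2008, Chapter 13).

**Corollary A.1.** *Let $\{(t_j,\kappa_j)\}$ be a simple stationary marked point process on $\mathbb R$ with finite positive intensity. Suppose that the $\alpha$-coefficient between its restrictions to $(-\infty,0]$ and $[k,\infty)$ tends to zero. Under the Palm law, the sequence $\eta_j=(t_j-t_{j-1},\kappa_j)$ is $\alpha$-mixing up to a finite period.*

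**Proof.** Weight the stationary law by the number of points in $(-1,0]$, divided by the intensity. Give the number $0$ to one of these points, chosen uniformly. The resulting sequence $\eta$ has the Palm law.

Let $S'=0$, and let $S$ be the number of the second point in $[k,\infty)$. The weight and $\eta_{\le0}$ depend only on the restriction to $(-\infty,0]$ and on an independent randomization. The sequence $\eta_{\ge S}$ depends only on the restriction to $[k,\infty)$. In Lemma 5.4, let $k\to\infty$ and then $M\to\infty$. This verifies condition (a) of Theorem 3.1. $\square$

**Corollary A.2.** *Let $(R_j)$ be a stationary $\alpha$-mixing sequence of positive integers with finite mean. The stationary zero-one sequence $(I_k)$ whose Palm sequence of spacings is $(R_j)$ is $\alpha$-mixing up to a finite period. Suppose also that there is no $q\ge2$ and no measurable function $g$ of $(R_j)$ with $R_0\equiv g\circ\theta-g\pmod q$ a.s. Then $(I_k)$ is $\alpha$-mixing, and*
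$$P(R_1+\dots+R_j=n\text{ for some }j)\longrightarrow1/ER_0 .$$

**Proof.** The stationary sequence is obtained by weighting the law of $(R_j)$ by $R_0/ER_0$ and placing the origin uniformly in the spacing numbered $0$. Let $S'$ be the left endpoint of that spacing, and let $S$ be the left endpoint of the spacing numbered $k$. Then $I_{\le S'}$ is a function of $R_{\le0}$, and $I_{\ge S}$ is a function of $R_{\ge k}$. Lemma 5.4 and Theorem 3.1 give the first assertion.

A counter of $(I_k)$ modulo $p$, restricted to $\{I_0=1\}$, is a function $g$ of the spacings with $g\circ\theta-g\equiv R_0\pmod p$. The additional hypothesis therefore forces $p=1$. The probability in the statement equals $\mathbb P(I_n=1\mid I_0=1)$, which then tends to $\mathbb P(I_0=1)=1/ER_0$. $\square$
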